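# SPLITTING AN ORTHOGONAL DESIGN CAN MAKE THE LASSO PATH EXPONENTIALLY LONG

Claude

*Autonomous unpublished manuscript*

**Summary.** Is the LASSO path always cheaper to compute on $K$ subsets of a dataset than on the whole of it? Chen and Xie (2014, Theorem 4) state that it is, for $p\ge n$, $K\ge3$ and $n$ not too small. We show that splitting can instead turn an orthogonal problem, whose path has at most $p$ knots, into problems that are essentially the hardest of their size. Let $m=n/K$. For $K\ge3$ and $80\le m\le p\le n/2$, we construct an orthogonal design for which *every* split into equal parts contains a subset with at least $(2p/m)^{m/32}$ path segments. This holds with arbitrarily high probability under Gaussian noise, for every coefficient vector within an arbitrary signal-to-noise bound fixed in advance. When $m\to\infty$, $p/m\to\infty$ and $p/n\to0$, the count improves to $(p/m)^{(1/2+o(1))m}$, and the constant $1/2$ is optimal among all $m\times p$ designs. For $p=n$, $K\ge2$ and $m\ge C\log K$, we construct an orthogonal design with bounded entries, and a particular coefficient vector, for which all subsets of a random split have at least $K^{cm}$ segments with any prescribed probability below one. This is optimal up to the value of $c$. The results concern the exact path, with no intercept and no rescaling of columns within subsets.

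**Key Words** Computational complexity, Data splitting, LARS, Orthogonal design, Regularization path

## 1. Introduction

Suppose that data follow the linear model
$$y=X\beta+\sigma\xi,\qquad \xi\sim N(0,I_n), \tag{1}$$
where $X$ is a fixed $n\times p$ matrix and $\sigma>0$. The LASSO estimator is
$$\hat\beta(\lambda)\in\operatorname{argmin}_b\left\{\tfrac12\|y-Xb\|^2+\lambda\|b\|_1\right\}. \tag{2}$$
Its fitted values are piecewise linear in $\lambda$, and the LARS algorithm follows them one segment at a time (Osborne et al., 2000; Efron et al., 2004).

Chen and Xie (2014) split the rows at random into $K$ subsets, fit each subset, and combine the fits. One of their motivations is computing cost. Their Theorem 4 states that, when $p\ge n$, $K\ge3$ and a mild condition on $n$ holds, the $K$ runs of LARS always take fewer operations than one run on the entire data. In this paper we determine how long the subset paths can be when the entire-data problem is as easy as possible.

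The easy case is an *orthogonal design*, meaning $X^TX=nI_p$. Here
$$\hat\beta_j(\lambda)=\operatorname{sgn}(x_j^Ty)\,(|x_j^Ty|-\lambda)_+/n, \tag{3}$$
so each variable enters once and never leaves. Geometrically, the LASSO projects a ray onto a polyhedron, and for a square orthogonal design this polyhedron is a cube. Deleting rows replaces the cube by one of its sections, which can be far more complicated. The difficulty is to make the section complicated without knowing which rows will be kept, and to make a noisy response visit its complicated part.

We give two constructions. Write $m=n/K$. The first has $m\le p\le n/2$ and $K\ge3$. It defeats every split into equal parts, including one chosen after seeing the data, and it works even when $y$ is pure noise. For large $m$ with $m\ll p\ll n$, it attains the worst-case path length of an arbitrary $m\times p$ problem, including the constant in the exponent. The second has $p=n$, uses a particular $\beta$, and defeats all subsets of a random split at once. It lies within the hypotheses of Chen and Xie's Theorem 4 and disproves it.

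The closest earlier result is that of Mairal and Yu (2012). They show that a path with $p$ linearly independent columns has at most $(3^p+1)/2$ segments, and they attain this bound with an ill-conditioned triangular design built together with its response. Sharma (2026) builds on such paths to study the complexity of tuning. Gärtner et al. (2012) give an exponential example for support vector machines. In these examples the long path belongs to one fully specified dataset. In the other direction, Li and Singer (2018) obtain polynomial bounds after a small Gaussian perturbation of $X$. One might expect a random choice of rows and a noisy response to have the same smoothing effect. Our results show that they need not, even together. To our knowledge, no superpolynomial lower bound was known for random subsets of an orthogonal design, or for its best split.

Several ingredients are borrowed. Composing zigzag maps is a standard way to produce many linear pieces (Montúfar et al., 2014). The polytope we build from them is in the spirit of the deformed products of Amenta and Ziegler (1999), where the exponent of half the dimension appears for linear programming. Stretching a polytope so that a projection follows its two-dimensional shadow is an idea of Gärtner et al. (2012), and our orthogonal completion is the dilation of Halmos (1950). The new step is a device that cancels, within a subset, the rows that make the entire design orthogonal.

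Section 2 defines the path length and bounds it from above. Section 3 states the lower bounds and their consequences for computing. Section 4 discusses their limitations, and the proofs are in the Appendix.

## 2. Split-and-conquer for the LASSO path

For a set $S$ of rows, let $(X_S,y_S)$ be the corresponding data. A *split* is a partition of the $n=Km$ rows into $K$ subsets of size $m$. A *random split* is uniform among these and independent of $\xi$.

The minimizer in (2) need not be unique, but the fit $\hat y(\lambda)=X\hat\beta(\lambda)$ is. Let $N(X,y)$ be the number of *segments*, that is, maximal intervals of $\lambda>0$ on which $\hat y$ is affine. Any algorithm that follows the path makes at least $N(X,y)-1$ steps, however it breaks ties. Multiplying $X$ or $y$ by a nonzero constant does not change $N$.

We use the dual description of the fit (see Tibshirani and Taylor, 2012). Put
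$$P(X)=\{u:\|X^Tu\|_\infty\le1\},\qquad u(t)=t\{y-\hat y(1/t)\}.$$
Then $u(t)$ is the Euclidean projection of $ty$ onto $P(X)$. Equivalently, $u=u(t)$ if and only if $u\in P(X)$ and, for some vector $\alpha$,
$$ty-u=X\alpha,\qquad (X^Tu)_j=\operatorname{sgn}\alpha_j\ \text{ whenever }\alpha_j\ne0. \tag{4}$$
The segments of $u$ as a function of $t$ correspond to those of $\hat y$ under $\lambda=1/t$.

**LEMMA 1.**

*(i) If $X$ is orthogonal, then $N(X,y)\le p+1$.*

*(ii) If $X$ is any $m\times p$ matrix with $m\le p$, then $N(X,y)\le2(16ep/m)^{m/2}$.*

*(iii) For each $k$, the set $\{(X,y):N(X,y)\ge k\}$ is open.*

## 3. Theoretical results

### 3.1. Arbitrary splits

Given an integer $L\ge1$, call a set $S$ of rows *admissible* if it omits row 1, contains fewer than $p/2$ of the first $p$ rows, and contains at least $2L+2$ of the remaining rows.

**THEOREM 1.** *Let the integers $L\ge1$ and $D\ge2$ satisfy*
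$$L(D+1)<\lfloor p/2\rfloor,\qquad n\ge p+2L+2. \tag{5}$$
*For every $R<\infty$ and $\delta\in(0,1)$ there is an orthogonal $n\times p$ design $X$, with entries at most $3\sqrt{n/p}$ in absolute value, such that the following holds. Under (1), for any $\beta$ and $\sigma$ with $\|\beta\|\le R\sigma$, with probability at least $1-\delta$,*
$$N(X_S,y_S)\ge D^L/6\quad\text{for all admissible }S.$$

Every split into at least three parts has an admissible subset for suitable $L$. This gives the next result.

**THEOREM 2.** *Let $K\ge3$, $80\le m\le p\le n/2$, $R<\infty$ and $\delta\in(0,1)$. Each part below holds for a suitable orthogonal design with entries bounded by $3\sqrt{n/p}$, under (1) with any $\|\beta\|\le R\sigma$.*

*(i) With probability at least $1-\delta$, every split has a subset $S$ with*
$$N(X_S,y_S)\ge(2p/m)^{m/32}.$$
*For a random split, at least $K-1$ subsets satisfy this bound with probability at least $1-\delta-Ke^{-m/18}$.*

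*(ii) Suppose that $m\to\infty$, $p/m\to\infty$ and $p/n\to0$. With probability at least $1-\delta$,*
$$\min_{\text{splits}}\ \max_{1\le k\le K}\ \log N(X_{S_k},y_{S_k})=\left\{\tfrac12+o(1)\right\}m\log(p/m).$$

By Lemma 1(ii), no $m\times p$ design and no response can exceed the rate in (ii). To first order on the logarithmic scale, therefore, orthogonality, noise and an optimal choice of split together give no protection against the worst case.

For a concrete case take $n=1000$, $p=500$ and $K=4$. In any split, some subset omits row 1 and has at most 166 of the first 500 rows. Theorem 1 with $L=41$ and $D=5$ gives this subset more than $10^{27}$ segments, while the entire data have at most 501.

These designs are not poor for estimation. When $p$ is proportional to $n$ their entries are bounded. Hoeffding's (1963) inequality then shows that, for a random split, all entries of all the matrices $X_{S_k}^TX_{S_k}/m-I$ are $O_p\{(\log n/m)^{1/2}\}$ simultaneously. The usual eigenvalue and irrepresentable conditions thus hold in every subset for supports of size $o\{(m/\log n)^{1/2}\}$, with probability tending to one.

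### 3.2. Square designs

In the construction for Theorem 1, the last $n-p$ rows are nearly zero and the long stretch of the path occurs at very small $\lambda$. Neither feature is necessary. In the next theorem all rows have the same length, the rows of each subset are exactly orthogonal, and the long stretch lies above any prescribed penalty.

**THEOREM 3.** *For each $\delta\in(0,1)$ there are constants $c,C>0$, depending only on $\delta$, with the following property. Let $K\ge2$, $m\ge C\log K$, $n=Km$ and $\lambda_0>0$. There are an orthogonal $n\times n$ design with entries bounded by $C$ and a vector $\beta$ such that, under (1) with $\sigma=1$ and a random split, with probability at least $1-\delta$,*
$$N(X_{S_k},y_{S_k})\ge K^{cm}\qquad\text{for all }k=1,\dots,K.$$
*The bound holds even if only the part of each path with $\lambda>\lambda_0$ is counted.*

Lemma 1(ii) gives the upper bound $2(16eK)^{m/2}$. The order $m\log K$ of the exponent is therefore sharp throughout this range of $K$.

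### 3.3. Computing issues

Fix $K\ge3$ and let $n$ grow in Theorem 3. The hypotheses of Theorem 4 of Chen and Xie (2014) then hold. LARS makes $n$ steps on the entire data and uses $O(n^3)$ operations, but it makes exponentially many steps on each subset. The conclusion of that theorem is therefore false.

The gap is in the proof of their Lemma 1, which takes $n$ deletions from the active set as the worst case. The example of Mairal and Yu (2012) already shows that more deletions can occur. Theorem 3 shows that the comparison cannot be repaired by assuming that the entire-data path has no deletions, or by passing to the expected cost over splits and noise. The statistical theorems of Chen and Xie are not at issue here, nor are their timings for Gaussian designs.

Our designs have ties, but the bounds do not depend on them. The proofs establish the bounds uniformly over compact sets of responses. By Lemma 1(iii), they persist for all orthogonal designs in a neighbourhood of ours, with the mean $X\beta$ held fixed in Theorem 3.

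## 4. Discussions

The cost of an exact path on the entire data says essentially nothing about its cost on subsets. Since Theorem 3 includes $K=2$, this also applies to methods that follow the ordinary LASSO path on random half-samples. A general guarantee of savings needs a further ingredient, such as a perturbation of the design (Li and Singer, 2018) or an approximate path (Mairal and Yu, 2012).

The results have three limitations. They count segments in exact arithmetic, and we do not bound the precision of the entries. The vector $\beta$ in Theorem 3 is specially chosen, is not sparse, and may be very large. Finally, the subsets are analyzed as they stand, without centering or rescaling their columns. We do not know whether Theorem 3 can hold with all entries equal to $\pm1$, in which case the columns of every subset would automatically have equal length.

## 5. Appendix

Throughout, $\|\cdot\|$ is the Euclidean or operator norm and $\mathbf e_k$ is a coordinate vector. We construct matrices with orthonormal columns and multiply them by $\sqrt n$ at the end. The *cosine matrix* of order $k$ is the orthogonal matrix of the discrete cosine transform. Its first row is constant and its entries are at most $\sqrt{2/k}$ in absolute value.

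### 5.1. Proof of Lemma 1

Part (i) follows from (3).

For (ii), consider a nonempty face of $P(X)$. The points that project into its relative interior form a convex set, on which the projection is affine. Hence $N$ is at most the number of nonempty faces.

Now $P(X)$ is the sum of a subspace and a polytope of dimension $k\le m$ with at most $2p$ facets. By the upper bound theorem (McMullen, 1970), the number of faces of such a polytope is maximized by a simple one, which has at most $2\sum_{i\le k/2}\binom{2p}{i}$ vertices. Each vertex of a simple polytope lies in $2^k$ faces. Thus
$$N\le2^{m+1}\sum_{i\le m/2}\binom{2p}{i}\le2^{m+1}(4ep/m)^{m/2}.$$

For (iii), note that $\hat y(\lambda)$ is continuous in $(X,y)$ for fixed $\lambda$. Indeed, the minimizers are locally bounded, their limits are minimizers, and the fit is unique. Surround the knots by disjoint intervals, and in each choose three values of $\lambda$ at which $\hat y$ agrees with no affine function. This property survives small changes of $(X,y)$, so each interval keeps a knot. ∎

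### 5.2. Two auxiliary lemmas

**Lemma A1.** *Let a matrix $M$ have $k$ rows and rank $k_0$. There are rotations $O\in SO(k)$, arbitrarily close to the identity, such that any $k_0$ rows of $OM$ are linearly independent.*

*Proof.* The Gram determinant of $k_0$ given rows of $OM$ is analytic on the connected manifold $SO(k)$. It is nonzero at a suitable signed permutation, so its zero set is nowhere dense. There are finitely many choices of rows. ∎

Next we describe a linear system that computes a zigzag. Define the concave functions
$$\phi(x)=Dx-2D\sum_{i\text{ odd}}(x-i/D)_+,\qquad \psi(x)=-2D\sum_{i\text{ even}}(x-i/D)_+,$$
with sums over $1\le i\le D-1$. Together they have $D+1$ affine pieces. Each of these affine functions has slope at most $D^2$ in absolute value, and is bounded by $2D^2$ in absolute value on $[0,1]$. The difference $Z=\phi-\psi$ maps $[0,1]$ into itself with slopes $\pm D$. Its $L$-fold iterate $Z^L$ is therefore affine on no subinterval longer than $D^{-L}$.

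Let $\rho=1/(8D^2)$. For $x\in\mathbb R$ and $w=(a_1,b_1,\dots,a_L,b_L)$, put $x_0=(1+x)/2$ and $x_l=\rho^{-l}(a_l-b_l)$. Consider
$$a_l\le\rho^l\phi(x_{l-1}),\qquad b_l\le\rho^l\psi(x_{l-1}),\qquad l=1,\dots,L. \tag{6}$$
Replacing $\phi$ and $\psi$ by their affine pieces, and moving the variables to the left, turns (6) into $L(D+1)$ inequalities $\ell_j(x,w)\le\tau_j$. Each $\ell_j$ is linear and $|\tau_j|\le1/4$.

Let $w^*(x)$ give equality throughout (6). For $|x|\le1$ and $w=w^*(x)$ we have
$$x_L=Z^L(x_0),\qquad 0\le\tau_j-\ell_j(x,w)\le\tfrac12. \tag{7}$$

**Lemma A2.** *If $\nu\ge0$ and $\ell_j(x,w)\le\tau_j+\nu$ for all $j$, then*
$$\|w^*(x)-w\|_1\le2\,\mathbf 1^T\{w^*(x)-w\}+8L\nu.$$

*Proof.* Put $\Delta_0=0$ and $\Delta_l=|a_l^*-a_l|+|b_l^*-b_l|$. Since $\phi$ and $\psi$ are $D^2$-Lipschitz, both $a_l-a_l^*$ and $b_l-b_l^*$ are at most $\nu+\Delta_{l-1}/8$. The identity $|z|=-z+2z_+$ gives
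$$\Delta_l\le(a_l^*-a_l)+(b_l^*-b_l)+4\nu+\Delta_{l-1}/2.$$
Summing over $l$ proves the claim. ∎

### 5.3. Proof of Theorem 1

We first prove a deterministic version, which is also used for Theorem 3.

**Lemma A3.** *Assume (5). There are a finite union $\mathcal H$ of hyperplanes in $\mathbb R^{n-p}$ and, for small $\epsilon>0$, $n\times p$ matrices $X_\epsilon$ with orthonormal columns, with the following properties.*

*(a) As $\epsilon\to0$, the last $n-p$ rows tend to zero, and the first $p$ rows tend to a matrix with entries less than $3/\sqrt p$ in absolute value.*

*(b) Let $\mathcal Y\subset\mathbb R^n$ be a compact set of vectors whose last $n-p$ coordinates lie outside $\mathcal H$. For all small $\epsilon$ there is an interval $[t_1,t_2]\subset(0,\infty)$ on which the dual path of $((X_\epsilon)_S,y_S)$ has at least $D^L/6$ segments, for every $y\in\mathcal Y$ and every admissible $S$.*

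*Proof.* **Step 1: two fixed matrices.** Let $f=\lceil p/2\rceil$ and $F=\{1,\dots,f\}$. Start from the block diagonal matrix formed by the cosine matrices of orders $f$ and $p-f$. Its rows $2,\dots,p$, restricted to the columns $F$, have rank $f-1$. Rotate these rows slightly, using Lemma A1. This gives an orthogonal matrix $U$ with three properties:

- its entries are less than $3/\sqrt p$ in absolute value;
- its first row is proportional to the indicator of $F$;
- $U_{T,F}$ has full row rank whenever $1\notin T$ and $|T|<p/2$.

Let $d=2L+2$ and write $v=(x,g,w)\in\mathbb R^d$. Define a $d\times p$ matrix $A$ by listing the coordinates of $A^Tv$. Those in $F$ equal $g$. The next $L(D+1)$ equal $(1-\tau_j)g+\ell_j(x,w)$. The next one equals $x$, and the rest are zero. There is room for this by (5).

**Step 2: a ridge.** Fix an admissible $S$. Let $T=S\cap\{1,\dots,p\}$ and $H=S\setminus T$, and put
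$$P_0=\{\omega=(z,v)\in\mathbb R^T\times\mathbb R^d:\ \|U_T^Tz+A^Tv\|_\infty\le1\}.$$
By (7), the point $\omega^*(x)=(0,x,1,w^*(x))$ lies in $P_0$ for $|x|\le1$. We show that this curve is a sharp ridge of $P_0$.

Let $\omega\in P_0$. The coordinates of $U_T^Tz$ in $F$ sum to zero, because the rows in $T$ are orthogonal to row 1. Averaging the constraints in $F$ therefore gives $|g|\le1$. Each of these coordinates is at most $1-g$, so their absolute values sum to at most $2f(1-g)$. Since $U_{T,F}$ has full row rank,
$$\|z\|\le C_1(1-g) \tag{8}$$
for a constant $C_1$. This is the cancellation mentioned in the Introduction: at $g=1$, the rows in $T$ play no role.

The remaining constraints now bound $x$, and then $a_l$ and $b_l$ in turn, so $P_0$ is compact. They also give
$$\ell_j(x,w)-\tau_j\le(1-\tau_j)(1-g)+\|z\|\le(2+C_1)(1-g).$$
By Lemma A2 and (8), there is a constant $\kappa>0$ such that the linear function $\chi(\omega)=\kappa g+\mathbf 1^Tw$ satisfies
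$$\|\omega^*(x)-\omega\|\le2\{\chi(\omega^*(x))-\chi(\omega)\}\qquad\text{for all }\omega=(z,x,g,w)\in P_0. \tag{9}$$
Increasing $\kappa$ preserves (9), so one $\kappa$ serves all admissible $S$.

**Step 3: the design.** Let $V$ be an $(n-p)\times d$ Vandermonde matrix with distinct nodes, so that any $d$ of its rows are independent. Define the invertible linear map
$$\Lambda(x,g,w)=\big(\epsilon^{-3}x,\ \epsilon^{-2}(\kappa g+\mathbf 1^Tw),\ \epsilon^{-1}w\big),$$
and set
$$B=V(\Lambda^{-1})^TA,\qquad X_\epsilon=\begin{pmatrix}U(I-B^TB)^{1/2}\\ B\end{pmatrix}.$$
Then $\|B\|=O(\epsilon)$ and $X_\epsilon^TX_\epsilon=I$, which proves (a).

Write $(I-B^TB)^{1/2}=I-B^TBM$, where $M=\{I+(I-B^TB)^{1/2}\}^{-1}$ has norm at most 1. For $u=(z,u')\in\mathbb R^T\times\mathbb R^H$ we have
$$(X_\epsilon)_S^Tu=U_T^Tz+A^Tv,\qquad\text{where}\quad\Lambda v=V_H^Tu'-V^TBMU_T^Tz. \tag{10}$$
Thus $u$ is dual feasible exactly when $\omega=(z,v)\in P_0$.

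The linear map $u\mapsto\omega$ is onto, because $V_H$ has rank $d$. The orthogonal complement of its kernel is $\mathcal E=\mathbb R^T\times\operatorname{range}(V_H)$. Its inverse on $\mathcal E$ is
$$\Psi\omega=\big(z,\ E(\Lambda v+V^TBMU_T^Tz)\big),\qquad E=V_H(V_H^TV_H)^{-1}.$$
Let $\omega(t)$ be the image of the dual path $u(t)$. The dual polyhedron is $\Psi P_0+\mathcal E^\perp$, so $\Psi\omega(t)$ is the projection of $ty_S$ onto $\Psi P_0$.

Let $h_1,h_2\in\mathbb R^S$ be the first two columns of $E$, extended by zero on $T$. They are linearly independent and do not depend on $\epsilon$. Moreover,
$$\epsilon^3\Psi\omega=x\,h_1+\epsilon\,\chi(\omega)\,h_2+\epsilon^2Q_\epsilon\omega,\qquad\|Q_\epsilon\|=O(1). \tag{11}$$
Write $y_S=\pi h_1+y^\perp$ with $y^\perp\perp h_1$. Each of the equations $\pi=0$ and $\langle y^\perp,h_2\rangle=0$ defines a hyperplane in the last $n-p$ coordinates of $y$. Let $\mathcal H$ be the union of these hyperplanes over admissible $S$.

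**Step 4: the path follows the ridge.** On $\mathcal Y$, both $|\pi|$ and $|\langle y^\perp,h_2\rangle|$ are bounded away from zero and infinity. Replacing $y$ by $-y$ if necessary, assume $\langle y^\perp,h_2\rangle>0$. For $\theta\in[1/4,3/4]$ put $t=\epsilon^{-3}\theta/|\pi|$. All estimates below are uniform in $\theta$, $y$ and $S$ as $\epsilon\to0$.

The point $\epsilon^3\Psi\omega(t)$ is the projection of $\theta y_S/|\pi|$ onto $\epsilon^3\Psi P_0$. By (11), this set is within Hausdorff distance $O(\epsilon)$ of a segment of the line $\mathbb Rh_1$ that contains $[-h_1,h_1]$.

If $a$ and $b$ are the projections of a point $y'$ onto two convex sets at Hausdorff distance $\eta$, adding their variational inequalities gives $\|a-b\|^2\le\eta(\|y'-a\|+\|y'-b\|)$. It follows that
$$x(t)=\operatorname{sgn}(\pi)\,\theta+o(1),\qquad \mathbf r:=\frac{\theta y_S}{|\pi|}-\epsilon^3\Psi\omega(t)=\frac{\theta y^\perp}{|\pi|}+o(1).$$
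Hence, for small $\epsilon$, we have $|x(t)|\le1$, $\|\mathbf r\|=O(1)$ and $\langle\mathbf r,h_2\rangle\ge c_0$ for a constant $c_0>0$.

Compare $\omega=\omega(t)$ with the feasible point $\omega^*=\omega^*(x(t))$, which has the same $x$ coordinate. The variational inequality, (11) and (9) give
$$0\ge\langle\mathbf r,\epsilon^3\Psi(\omega^*-\omega)\rangle\ge\epsilon\{c_0/2-O(\epsilon)\}\,\|\omega^*-\omega\|.$$
Thus $\omega(t)=\omega^*(x(t))$ throughout this range of $t$, and so $x_L=Z^L(x_0)$ there.

On a segment of the path, both $x_0$ and $x_L$ are affine in $t$, so $x_0$ varies by at most $D^{-L}$. Over the whole range, $x_0=(1+x)/2$ varies by $1/4+o(1)\ge1/6$. There are therefore at least $D^L/6$ segments. For fixed $\epsilon$, all the values of $t$ used lie in one compact subinterval of $(0,\infty)$. ∎

To prove Theorem 1, rescale so that $\sigma=1$. The mean of $y$ then has norm at most $R\sqrt n$ for any orthogonal design. Let $\mathcal Y$ consist of the vectors of norm at most $R'$ whose last $n-p$ coordinates are at distance at least $1/R'$ from $\mathcal H$. For large $R'$, this set has probability at least $1-\delta$ for every such mean, because a univariate normal density with unit variance is bounded. Now take $X=\sqrt n\,X_\epsilon$ with $\epsilon$ small. ∎

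### 5.4. Proof of Theorem 2

In any split, $K-1$ subsets omit row 1. One of them contains at most $(p-1)/(K-1)<p/2$ of the first $p$ rows. It is admissible provided that
$$2L+2\le m-p/(K-1). \tag{12}$$

(i) Take $L=\lfloor m/8\rfloor-1$ and $D=\lfloor2p/m\rfloor$. Since $p\le Km/2$ and $K\ge3$, the right side of (12) is at least $m/4$, so (12) holds. Also $L(D+1)\le3p/8-3$, and (5) follows. Since $D\ge\max\{2,(2p/m)^{1/2}\}$ and $m\ge80$,
$$D^L/6\ge D^{m/8-5}\ge(2p/m)^{m/32}.$$

In a random split, the number of the first $p$ rows in a given subset has mean $p/K$. By Hoeffding's inequality for sampling without replacement, it is less than $p/K+m/6$ except with probability $e^{-m/18}$. Since $p/K+m/6\le\min(p/2,3m/4)$, all subsets that omit row 1 are admissible, except with probability $Ke^{-m/18}$.

(ii) Take the largest $L$ satisfying (12), and $D=\lfloor p/m\rfloor-1$. Then $L=\{1/2-o(1)\}m$ and $L(D+1)\le p/2-p/m$, so (5) holds eventually. Theorem 1 gives the lower bound, and Lemma 1(ii) gives the upper bound. ∎

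### 5.5. Proof of Theorem 3

We embed the last rows of the matrix in Lemma A3 in a square orthogonal matrix. In each subset, one row with a large response will cancel the added rows.

**Step 1: sizes.** Put
$$r_0=2+\lceil\log_2(20/\delta^2)\rceil,\qquad J=\lceil K\log(4K/\delta)\rceil.$$
Let $q$ be the power of two in $(n/(40r_0),\,n/(20r_0)]$. Set $r+1=\lceil2n/(3q)\rceil$, $n_1=(r+1)q$ and $n_2=n-n_1$. Take $D=K$ and $L=\lfloor m/(400r_0)\rfloor$. If $C$ is large enough, then $L\ge1$ and
$$r\ge r_0,\quad n_2\ge n/4,\quad J\le q/8,\quad r(q-J)\ge n/2,\quad L(D+1)<q/4,\quad 2L+2\le m/8.$$

Apply Lemma A3 with $q/2$ columns and $n_2$ last rows. Choose a compact set $\Xi\subset\mathbb R^n$ with $\Pr(\xi\in\Xi)\ge1-\delta/4$, on which the last $n_2$ coordinates avoid $\mathcal H$. Use the lemma only for subsets of the last rows. It gives an $n_2\times q/2$ matrix $B$, of norm as small as we wish, and an interval $[t_1,t_2]$ with the following property. For $\xi\in\Xi$ and any set $H$ of at least $m/8$ of these rows, the dual path $u^B(t)$ of $(B_H,\xi_H)$ has at least $K^L/6$ segments on $[t_1,t_2]$.

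Choose $\eta\in(0,1)$ such that $\eta t_2\max_\Xi\|\xi\|\le1$ and $\eta t_2\lambda_0<1$.

**Step 2: the design.** Index $\mathbb R^{r+1}$ by $0,\dots,r$. Let $\zeta=\gamma(1-\eta,1,\dots,1)^T$, where $\gamma\in(0,1)$ makes $\zeta$ a unit vector. The matrix
$$G=\frac{(\mathbf e_0+\zeta)(\mathbf e_0+\zeta)^T}{1+\zeta_0}-I$$
is symmetric and orthogonal. Its rows satisfy $G_0=\zeta^T$, and $G_{a0}=\gamma$ and $G_{ab}\le\gamma^2$ for $a,b\ge1$. Hence, for each $a\ge1$,
$$G_0-(1-\eta)G_a\ \text{ is zero in coordinate }0\text{ and positive in all the others.} \tag{13}$$

Let $s_1,\dots,s_q$ be the rows of the Sylvester–Hadamard matrix of order $q$, ordered so that the first $q/2$ have the form $(s,-s)$. The vectors $G_a\otimes s_i/\sqrt q$, indexed by $(a,i)$, are the rows of an orthogonal matrix of order $n_1$. Its columns form blocks $0,\dots,r$ of size $q$. Let $F$ be the set of columns outside block 0.

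The rows with $i>J$, restricted to $F$, have rank $r(q-J)\ge m$. By Lemma A1, we can rotate them slightly among themselves so that any $m$ of them are independent on $F$. Call the resulting orthogonal matrix $U$. Its entries are at most $2/\sqrt q$ in absolute value. We call the rows $(0,i)$ with $i\le J$ the *anchors*.

Let $\tilde B=(B,B,0)$ be the $n_2\times n_1$ matrix with two copies of $B$ in block 0. Let $W$ be the cosine matrix of order $n_2$, and define
$$X=\begin{pmatrix}U&0\\0&I\end{pmatrix}\begin{pmatrix}(I-\tilde B^T\tilde B)^{1/2}&-\tilde B^T\\ \tilde B&(I-\tilde B\tilde B^T)^{1/2}\end{pmatrix}\begin{pmatrix}I&0\\0&W\end{pmatrix}.$$
All three factors are orthogonal. For small $\|B\|$, the entries of $\sqrt n\,X$ are bounded by a constant depending only on $\delta$.

The matrix $\tilde B$ annihilates each anchor row of $U$, because of the pattern $(s,-s)$. It also annihilates $\mathbf e_j$ for $j\in F$. Therefore
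$$\text{anchor row }k\text{ of }X\text{ is }(U_k,0),\qquad\text{column }j\in F\text{ of }X\text{ is }\begin{pmatrix}U_{\cdot j}\\0\end{pmatrix}. \tag{14}$$

Let $\mu\in\mathbb R^n$ equal $\Gamma^{J+1-i}$ at anchor $(0,i)$ and zero elsewhere, where $\Gamma$ will be large. The design $\sqrt n\,X$ and the coefficient vector $\beta=X^T\mu/\sqrt n$ give $y=\mu+\xi$.

**Step 3: the split.** Call a subset *good* if it contains at least $m/8$ of the last $n_2$ rows, contains an anchor, and for each $i\le J$ omits at least one of the rows $(0,i),\dots,(r,i)$. The probability that some subset of a random split is not good is at most
$$Ke^{-m/32}+K(1-1/K)^J+JK^{-r}\le3\delta/4,$$
for $C$ large enough.

Fix a good $S$. Let $T$ be its part in the first $n_1$ rows, and put $H=S\setminus T$.

We claim that $U_{T,F}$ has full row rank. On $F$, the rows with a given index $i\le J$ lie in $\mathbb R^r\otimes s_i$, and the rotated rows are orthogonal to all these subspaces. So each group can be checked separately. The rotated rows in $T$ are independent by construction. For fixed $i\le J$, the only linear relation among the $r+1$ restricted rows has coefficients proportional to $(G_{a0})_a$. These are all nonzero, and $T$ omits one of the rows. This proves the claim.

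Let $k=(0,i)$ be the anchor in $S$ with the smallest $i$, and define the cone
$$\mathcal C=\{U_{T,F}\,\alpha:\ \alpha_jU_{kj}\ge0\text{ for all }j\in F\}.$$
Choose $a$ with $(a,i)\notin T$. By (13), the vector $\{G_0-(1-\eta)G_a\}\otimes s_i/\sqrt q$ vanishes outside $F$ and has strictly the signs of $U_k$ on $F$. The matrix $U$ maps it to $\mathbf e_k-(1-\eta)\mathbf e_{(a,i)}$, whose restriction to $T$ is $\mathbf e_k$. Since $U_{T,F}$ is onto, it is an open map. Hence
$$\mathbf e_k\text{ lies in the interior of }\mathcal C. \tag{15}$$

**Step 4: the path.** We show that, for $\Gamma$ large, $\xi\in\Xi$ and $t\in[t_1,t_2]$, the dual path of $(X_S,y_S)$ satisfies
$$u(\eta t)=\big(\gamma^{-1}\sqrt q\,\mathbf e_k,\ \eta\,u^B(t)\big)\in\mathbb R^T\times\mathbb R^H. \tag{16}$$
Let $u$ denote the right side. We verify (4).

First we check feasibility. By (14), the coordinates of $X_S^Tu$ in $F$ equal $\operatorname{sgn}U_{kj}$. At the two copies of column $j$ of $B$, they equal
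$$\pm(1-\eta)+\eta\,\{B_H^Tu^B(t)\}_j, \tag{17}$$
with one sign for each copy, and so they lie in $[-1,1]$. The last $n_2$ coordinates have Euclidean norm at most $\eta\|u^B(t)\|\le\eta t\|\xi\|\le1$. Thus $u\in P(X_S)$.

Next we construct the multipliers. Let $\alpha^B$ satisfy (4) for $(B_H,\xi_H)$ at $t$. It is uniformly bounded, since
$$\|\alpha^B\|_1=\langle u^B,t\xi_H-u^B\rangle\le t^2\|\xi\|^2.$$
If $\alpha_j^B\ne0$, one of the two values in (17) equals $\operatorname{sgn}\alpha^B_j$. Place $\eta\alpha_j^B$ on that copy, and call the resulting vector $\alpha'$. Because $y_H=\xi_H$, the vector $\eta ty_S-u-X_S\alpha'$ vanishes on $H$. On $T$ it equals
$$\eta t\,(\mu_T+\xi_T)-\gamma^{-1}\sqrt q\,\mathbf e_k-X_T\alpha'.$$

Divided by $\eta t\mu_k$, this tends to $\mathbf e_k$ as $\Gamma\to\infty$, uniformly in $t$, $\xi$ and the finitely many good $S$. By (15), it lies in $\mathcal C$ for large $\Gamma$. It therefore equals $U_{T,F}\alpha''$ for some $\alpha''$ on $F$ with the signs required in (4). By (14), the columns in $F$ vanish on $H$. So $\alpha'+\alpha''$ satisfies (4), and (16) follows.

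By (16), each good subset has at least $K^L/6$ segments, which is at least $K^{cm}$ for suitable $c$ and $C$. For the design $\sqrt n\,X$, they occur at penalties $\lambda=\sqrt n/(\eta t)>\lambda_0$. With probability at least $1-\delta$, we have $\xi\in\Xi$ and all $K$ subsets are good. ∎
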